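\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,multirow}

\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}\newcommand{\C}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}\newcommand{\Q}{\mathbf{Q}}\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}\newcommand{\Y}{\mathbf{Y}}
\newcommand{\va}{\mathbf{a}}\newcommand{\vb}{\mathbf{b}}\newcommand{\ve}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}\newcommand{\y}{\mathbf{y}}\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bphi}{\boldsymbol{\phi}}\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Sxx}{\boldsymbol{\Sigma}_{xx}}
\newcommand{\Syy}{\boldsymbol{\Sigma}_{yy}}
\newcommand{\Sxy}{\boldsymbol{\Sigma}_{xy}}
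\newcommand{\te}{\tilde{\epsilon}}\newcommand{\tD}{\tilde{\Delta}}
\newcommand{\tmu}{\tilde{\mu}}\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\calO}{\mathcal{O}}\newcommand{\bbR}{\mathbb{R}}\newcommand{\bbE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\unit}{unit}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Simple Proof of Global Convergence\\ for Stochastic Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two meta-algorithms of Wang, Wang, Garber and Srebro for canonical correlation analysis (CCA), alternating least squares and shift-and-invert preconditioning. Existing analyses either bound an error that grows exponentially with the number of steps, or track a potential function and treat the search for the shift separately. We derive the global convergence of both algorithms from one three-line lemma: when the iteration matrices are scaled to norm one, the distance from the unnormalized exact iterate to the ray through the computed iterate is at most the sum of the errors made so far. The lemma needs no spectral gap and lets the matrix change at every step, so it covers the search for the shift too. We obtain the original guarantees, with the original iteration counts, under weaker requirements on the least squares solver.
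\end{abstract}

\section{Introduction}
\label{sec:intro}

Canonical correlation analysis (CCA,~\cite{Hotelling}) looks for a pair of directions along which two views of the same data are as correlated as possible. Let the columns $\x_i$ and $\y_i$ of $\X\in\bbR^{d_x\times N}$ and $\Y\in\bbR^{d_y\times N}$ be $N$ paired samples, and let $d=d_x+d_y$. For ridge parameters $\gamma_x,\gamma_y\ge0$, put $\Sxy=\frac1N\X\Y^\top$, $\Sxx=\frac1N\X\X^\top+\gamma_x\I$ and $\Syy=\frac1N\Y\Y^\top+\gamma_y\I$, and assume that the last two are invertible. The problem is
\begin{equation}\label{e:cca}
\max_{\uu,\vv}\ \uu^\top\Sxy\vv\qquad\text{s.t.}\quad \uu^\top\Sxx\uu=\vv^\top\Syy\vv=1 .
\end{equation}

In the whitened variables $\bphi=\Sxx^{1/2}\uu$ and $\bpsi=\Syy^{1/2}\vv$, this asks for unit vectors that maximize $\bphi^\top\T\bpsi$, where $\T:=\Sxx^{-1/2}\Sxy\Syy^{-1/2}$. Let $\rho_1\ge\rho_2$ be the two largest singular values of $\T$, with $\rho_2=0$ if $\T$ has rank one. The Cauchy--Schwarz inequality gives $\rho_1\le1$. We assume a gap and write
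\[
\Delta:=\rho_1-\rho_2>0,\qquad \Gamma:=\frac{\rho_1^2}{\rho_1^2-\rho_2^2}.
\]
If $(\va,\vb)$ is a top pair of unit singular vectors of $\T$, then $(\uu^*,\vv^*)=(\Sxx^{-1/2}\va,\Syy^{-1/2}\vb)$ solves~\eqref{e:cca}. For $\eta\in(0,1)$, we call $(\uu,\vv)$ \emph{$\eta$-suboptimal} if it satisfies the constraints of~\eqref{e:cca} and
\begin{equation}\label{e:goal}
\min\left((\uu^\top\Sxx\uu^*)^2,\ (\vv^\top\Syy\vv^*)^2\right)\ge1-\eta,\qquad \uu^\top\Sxy\vv\ge\rho_1(1-2\eta).
\end{equation}

Wang, Wang, Garber and Srebro~\cite{WWGS} showed how to find such a pair without forming $\T$, by approximately solving a sequence of least squares problems. Their main result is the global convergence of two meta-algorithms, alternating least squares (ALS, their Theorem~2) and shift-and-invert preconditioning (SI, their Theorems~4 and~5). The proof follows Garber and Hazan~\cite{GH}: it compares normalized exact and inexact power iterates, and passes through six auxiliary lemmas. The other established approach~\cite{HP,Ge,Garber,Gao} shows that the tangent of an angle, or a weighted version of it, contracts in spite of the errors. This is efficient once the matrix is fixed and has a good gap. But SI must first find its shift, and during that search the matrix changes and its gap can be tiny. The search has therefore been given an error analysis of its own~\cite{Garber,Coord}.

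The contribution of this paper is a proof of all three theorems from a single error estimate, Lemma~\ref{lem:ray}. It uses no potential function, no lower bound on a normalizing factor and no splitting of the spectrum at a threshold, and it is not restarted when the shift changes. The algorithms and their iteration counts are those of~\cite{WWGS}, and our theorems carry the same numbers as theirs. The solver tolerances are inverse polynomial in the number of steps, where the original ones are exponentially small. Appendix~\ref{app:tol} checks that the original hypotheses imply ours. One conclusion of the ALS theorem needs a sign correction, explained in Section~\ref{sec:als}.

Table~\ref{t:time} lists the resulting time complexities. With $L_x=\max_i\norm{\x_i}^2+\gamma_x$ and $L_y=\max_i\norm{\y_i}^2+\gamma_y$, the condition numbers in it are\footnote{The ridge terms in $L_x$ and $L_y$ are suppressed in~\cite{WWGS} for brevity.}
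\[
\kappa=\max\left(\frac{L_x}{\sigma_{\min}(\Sxx)},\frac{L_y}{\sigma_{\min}(\Syy)}\right)\ \le\ \tk=\frac{\max(L_x,L_y)}{\min(\sigma_{\min}(\Sxx),\sigma_{\min}(\Syy))}.
\]
The table relies on standard rates for least squares solvers. The convergence theorems use only elementary linear algebra and Jensen's inequality.

\begin{table}[t]
\centering
\caption{Time to reach an $\eta$-suboptimal pair. An entry $E$ stands for $\tilde\calO(d\,E\log^2\frac1\eta)$. The solvers are accelerated gradient descent (AGD), stochastic variance reduced gradient (SVRG) and its accelerated form (ASVRG).}
\label{t:time}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}\hline
Algorithm & Solver & Analysis of~\cite{WWGS} & This analysis\\ \hline\hline
\multirow{3}{*}{ALS} & AGD & $N\sqrt\kappa\,\Gamma^2$ & $N\sqrt\kappa\,\Gamma$\\
 & SVRG & $(N+\kappa)\,\Gamma^2$ & $(N+\kappa)\,\Gamma$\\
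 & ASVRG & $(N+\sqrt{N\kappa})\,\Gamma^2$ & $(N+\sqrt{N\kappa})\,\Gamma$\\ \hline
\multirow{3}{*}{SI} & AGD & $N\sqrt{\tk/\Delta}$ & same\\
 & SVRG & $N+(\tk/\Delta)^2$ & same\\
 & ASVRG & $N+N^{3/4}\sqrt{\tk/\Delta}$ & same\\ \hline
\end{tabular}
\end{table}

\paragraph{Notations} Norms are Euclidean for vectors and spectral for matrices, and $\sigma_{\min}$ is the smallest singular value. We write $\unit(\z)=\z/\norm{\z}$, and agree that normalizing $\zero$ returns $\zero$; the proofs show that this case never occurs in the algorithms. Logarithms are natural, and inside $\calO(\cdot)$ they are taken to be at least $1$. The notation $\tilde\calO(\cdot)$ also hides powers of the logarithms of $\tk$, $1/\Delta$, the inverse initial alignment and the inverse failure probability.

\section{Motivation: Power iterations without normalization}
\label{sec:motivation}

Normalizing a vector does not change the ray through it. We therefore measure errors by the distance from a point to a ray,
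\[
D(\p,\rr):=\min_{c\ge0}\ \norm{\p-c\,\rr}.
\]
This is positively homogeneous and $1$-Lipschitz in $\p$. When $\rr$ is a unit vector or zero, the minimum is attained at $c=\max(\p^\top\rr,0)\le\norm{\p}$. In particular,
\begin{equation}\label{e:sine}
\norm{\ve}=1,\ \ D(\ve,\rr)<1\quad\Longrightarrow\quad \ve^\top\unit(\rr)=\sqrt{1-D(\ve,\rr)^2}.
\end{equation}
We compare the ray of the computed iterate with an exact iterate that is never normalized.

\begin{lemma}[Errors add]\label{lem:ray}
Let $\A_1,\A_2,\dots$ be matrices of compatible sizes with $\norm{\A_t}\le1$. Starting from a unit vector $\p_0=\rr_0$, let
\[
\p_t=\A_t\p_{t-1},\qquad \rr_t=\unit(\A_t\rr_{t-1}+\bxi_t),\qquad\text{where }\norm{\bxi_t}\le\delta .
\]
Then $D(\p_t,\rr_t)\le t\delta$ for all $t$. In particular $\rr_t\ne\zero$ whenever $\norm{\p_t}>t\delta$.
\end{lemma}

\begin{proof}
Since $\norm{\p_{t-1}}\le1$, the distance $D(\p_{t-1},\rr_{t-1})$ is attained at some $c\in[0,1]$. The point $c(\A_t\rr_{t-1}+\bxi_t)$ lies on the ray of $\rr_t$, so
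\[
D(\p_t,\rr_t)\le\norm{\A_t(\p_{t-1}-c\,\rr_{t-1})-c\,\bxi_t}\le D(\p_{t-1},\rr_{t-1})+\delta .\qedhere
\]
\end{proof}

The lemma is deterministic, so $\A_t$ and $\bxi_t$ may depend on the past in any way. By the triangle inequality it gives, for every unit vector $\ve$ and every $\alpha>0$,
\begin{equation}\label{e:master}
D(\ve,\rr_t)\le\frac{\norm{\p_t-\alpha\ve}+t\delta}{\alpha}.
\end{equation}
In both algorithms $\ve$ will be the direction we are looking for. The component $\alpha$ of $\p_t$ in that direction stays constant, and the remainder decays geometrically.

\paragraph{From distances to CCA} If $(\uu,\vv)$ is feasible, with whitened version $(\bphi,\bpsi)$, then
\begin{equation}\label{e:convert}
D(\va,\bphi)\le\sqrt\eta\ \text{ and }\ D(\vb,\bpsi)\le\sqrt\eta\quad\Longrightarrow\quad(\uu,\vv)\text{ is $\eta$-suboptimal}.
\end{equation}
Indeed, by~\eqref{e:sine} the alignments $\va^\top\bphi=\uu^\top\Sxx\uu^*$ and $\vb^\top\bpsi=\vv^\top\Syy\vv^*$ are at least $\sqrt{1-\eta}$. The components of $\bphi$ in $\va^\perp$ and of $\bpsi$ in $\vb^\perp$ thus have norm at most $\sqrt\eta$. As in~\cite{WWGS}, it follows that $\bphi^\top\T\bpsi\ge\rho_1(1-\eta)-\rho_2\eta\ge\rho_1(1-2\eta)$.

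\section{Our analysis}

\subsection{Algorithm I: Alternating least squares (ALS)}
\label{sec:als}

Algorithm~\ref{alg:als} is the inexact form, given in~\cite{WWGS}, of the iteration of Golub and Zha~\cite{GZ}.

\begin{algorithm}[h]
\caption{The ALS meta-algorithm of~\cite{WWGS}.}
\label{alg:als}
\begin{algorithmic}
\STATE Start from a pair $(\uu_0,\vv_0)$ that is feasible for~\eqref{e:cca}.
\FOR{$t=1,\dots,T$}
\STATE Find $\tilde\uu_t$ that minimizes $\frac1{2N}\norm{\X^\top\uu-\Y^\top\vv_{t-1}}^2+\frac{\gamma_x}2\norm{\uu}^2$ up to additive error $\epsilon$.
\STATE Find $\tilde\vv_t$ that minimizes $\frac1{2N}\norm{\Y^\top\vv-\X^\top\uu_{t-1}}^2+\frac{\gamma_y}2\norm{\vv}^2$ up to additive error $\epsilon$.
\STATE $\uu_t\leftarrow\tilde\uu_t/\sqrt{\tilde\uu_t^\top\Sxx\tilde\uu_t},\qquad\vv_t\leftarrow\tilde\vv_t/\sqrt{\tilde\vv_t^\top\Syy\tilde\vv_t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

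After whitening, the algorithm consists of two interleaved instances of Lemma~\ref{lem:ray}, whose matrices alternate between $\T/\rho_1$ and $\T^\top/\rho_1$. This gives the following theorem (proved in Appendix~\ref{app:als}).

\begin{theorem}[Convergence of Algorithm~\ref{alg:als}]\label{thm:als}
Let $\alpha=\uu_0^\top\Sxx\uu^*$ and $\beta=\vv_0^\top\Syy\vv^*$, and suppose $\mu:=\min(\alpha^2,\beta^2)>0$. If
\[
T\ge\Gamma\log\frac2{\mu\eta}\qquad\text{and}\qquad\epsilon\le\frac{\rho_1^2\,\mu\eta}{32\,T^2},
\]
then $(\uu_T,\ \sign(\alpha\beta)\,\vv_T)$ is $\eta$-suboptimal.
\end{theorem}

\paragraph{Remarks} The sign has no effect on feasibility or on the squared alignments. It is absent from~\cite[Theorem~2]{WWGS}, but the bound on the objective fails without it: from $(\uu_0,\vv_0)=(\uu^*,-\vv^*)$, exact iterations have correlation $-\rho_1$ at every step. One need not know the sign, since it is enough to negate $\vv_T$ when $\uu_T^\top\Sxy\vv_T<0$.

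\subsubsection{Solving the least squares problems}
\label{sec:solvers}

For the time complexities we quote the following rates.

\begin{lemma}[Known solvers]\label{lem:solvers}
Let $F=\frac1N\sum_{i=1}^NF_i$ be $\sigma$-strongly convex, let every $\nabla F_i$ be $L$-Lipschitz, and put $k=L/\sigma$. Up to factors polylogarithmic in $k$, the expected suboptimality can be reduced by a factor $\omega\ge2$ with $\calO(W\log\omega)$ component gradients and vector operations, where
\begin{itemize}
\item $W=N\sqrt k$ for AGD~\cite{Nesterov}, for which $L$ need only be a Lipschitz constant of $\nabla F$;
\item $W=N+k$ for SVRG~\cite{JZ} and $W=N+\sqrt{Nk}$ for ASVRG~\cite{Frostig,Lin}, if every $F_i$ is convex;
\item $W=N+k^2$ for SVRG and $W=N+N^{3/4}\sqrt k$ for ASVRG in general~\cite{GH,KatX}.
\end{itemize}
\end{lemma}

Suppose an algorithm makes at most $n$ calls to a randomized solver, and each call aims at $\nu/n$ times the required tolerance. By Markov's inequality and a union bound, all calls meet the tolerance with probability at least $1-\nu$.

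The ALS subproblems have convex components and $k\le\kappa$. Start each from the previous approximate solution, or from $\uu_0$ or $\vv_0$ when $t=1$. By~\eqref{e:als-error}, the whitened starting point has norm at most $2$ and the whitened minimizer at most $1$, so the initial suboptimality is at most $9/2$. Take the smallest $T$ and the largest $\epsilon$ allowed by Theorem~\ref{thm:als}. As $\Gamma$ and $1/\rho_1$ are at most $1/\Delta$, each of the $2T$ calls has $\log\omega=\calO(\log\frac1{\mu\eta\Delta\nu})$. This gives the ALS rows of Table~\ref{t:time}.

\subsection{Algorithm II: Shift-and-invert preconditioning (SI)}
\label{sec:si}

The second algorithm works with the stacked vector $\w=(\uu;\vv)\in\bbR^d$. Define
\[
\B=\begin{bmatrix}\Sxx&\zero\\ \zero&\Syy\end{bmatrix},\quad
\C=\begin{bmatrix}\zero&\T\\ \T^\top&\zero\end{bmatrix},\quad
\Q_\lambda=\begin{bmatrix}\lambda\Sxx&-\Sxy\\-\Sxy^\top&\lambda\Syy\end{bmatrix}=\B^{1/2}(\lambda\I-\C)\B^{1/2}.
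\]
For a shift $\lambda>\rho_1$, let $\mathrm{Solve}(\lambda,\w)$ return any $\z$ that minimizes
\begin{equation}\label{e:h}
h(\z)=\tfrac12\z^\top\Q_\lambda\z-\z^\top\B\w
\end{equation}
up to additive error $\te$. A \emph{step} computes $\z=\mathrm{Solve}(\lambda,\w)$ and replaces $\w$ by $\sqrt2\,\z/\sqrt{\z^\top\B\z}$. Algorithm~\ref{alg:si} restates~\cite[Algorithm~3]{WWGS} in these terms.

\begin{algorithm}[h]
\caption{The SI meta-algorithm of~\cite{WWGS}.}
\label{alg:si}
\begin{algorithmic}
\STATE Start from a feasible pair $(\uu_0,\vv_0)$ and an estimate $\tD$ of $\Delta$.
\STATE \textbf{Phase I.}\quad $\w\leftarrow(\uu_0;\vv_0),\qquad\lambda\leftarrow1+\tD,\qquad s\leftarrow0$
\REPEAT
\STATE $s\leftarrow s+1$. Take $m_1$ steps, then compute $\z\leftarrow\mathrm{Solve}(\lambda,\w)$.
\STATE $\Delta_s\leftarrow\Big(\w^\top\B\z-4\sqrt{\te/\tD}\Big)^{-1},\qquad\lambda\leftarrow\lambda-\Delta_s/2$
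\UNTIL{$\Delta_s\le\tD$}
\STATE Take $m_2$ steps, and write $(\uu_T;\vv_T)=\w$, where $T=sm_1+m_2$.
\STATE \textbf{Phase II.}\quad Return $\hat\uu=\uu_T/\sqrt{\uu_T^\top\Sxx\uu_T}$ and $\hat\vv=\vv_T/\sqrt{\vv_T^\top\Syy\vv_T}$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Phase I: finding the shift and the eigenvector}

For every $\lambda>\rho_1$, the matrix $(\lambda-\rho_1)(\lambda\I-\C)^{-1}$ has norm one and fixes the top eigenvector of $\C$. All steps of Phase~I, across all changes of shift, therefore form one instance of Lemma~\ref{lem:ray}. The result is the following (proved in Appendix~\ref{app:si}).

\begin{theorem}[Convergence of Algorithm~\ref{alg:si}, Phase I]\label{thm:si}
Suppose $\tmu:=\frac14(\uu_0^\top\Sxx\uu^*+\vv_0^\top\Syy\vv^*)^2>0$ and $c_1\Delta\le\tD\le\Delta$ for a constant $c_1>0$. Let
\[
m_1=\left\lceil8\log\frac{16}{\tmu}\right\rceil,\quad
m_2=\left\lceil\frac54\log\frac{128}{\tmu\eta^2}\right\rceil,\quad
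S=4+4\log\frac1{\tD},\quad K=Sm_1+m_2,
\]
and let $\te\le\min\left(\frac{\tD}{256},\ \frac{\tmu\eta^2}{1024K^2}\right)$. Then every shift satisfies $\tD/4\le\lambda-\rho_1\le1$, and Phase~I ends with
\begin{equation}\label{e:phase1}
\uu_T^\top\Sxx\uu_T+\vv_T^\top\Syy\vv_T=2,\qquad
\tfrac14\left(\uu_T^\top\Sxx\uu^*+\vv_T^\top\Syy\vv^*\right)^2\ge1-\frac{\eta^2}{64}.
\end{equation}
It calls the solver at most $K+S=\calO\left(\log\frac1{\tmu}\log\frac1\Delta+\log\frac1{\tmu\eta^2}\right)$ times.
\end{theorem}

\subsubsection{Phase II: normalizing each view}

If a stacked vector is close to a ray, each of its blocks is close to the corresponding ray. This is all that Phase~II requires (see Appendix~\ref{app:phase2}).

\begin{theorem}[Convergence of Algorithm~\ref{alg:si}, Phase II]\label{thm:phase2}
If~\eqref{e:phase1} holds, then $(\hat\uu,\hat\vv)$ is $\frac{\eta^2}{32}$-suboptimal, and hence $\eta$-suboptimal.
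\end{theorem}

\subsubsection{Time complexity}

The objective~\eqref{e:h} is the average of $N$ quadratics with the common linear term $-\z^\top\B\w$ and with Hessians
\[
\begin{bmatrix}\lambda(\x_i\x_i^\top+\gamma_x\I)&-\x_i\y_i^\top\\-\y_i\x_i^\top&\lambda(\y_i\y_i^\top+\gamma_y\I)\end{bmatrix}.
\]
A product with $\B$ costs $\calO(dN)$, and once $\B\w$ is known a component gradient costs $\calO(d)$. Since $\lambda\le2$, the Hessians have norm at most $3\max(L_x,L_y)$. Also $\Q_\lambda\succeq\frac{\tD}4\B$, so Lemma~\ref{lem:solvers} applies with $k\le12\tk/\tD$. By~\eqref{e:solve}, all exact and approximate solutions have whitened norm at most $8/\tD$. Starting from the previous solution, or from zero, thus gives initial suboptimality $\calO(\tD^{-2})$. With the largest $\te$ allowed by Theorem~\ref{thm:si}, each call has $\log\omega=\calO(\log\frac1{\tmu\eta\Delta\nu})$, and the SI rows of Table~\ref{t:time} follow. If all components are convex, the last two entries improve to $N+\tk/\Delta$ and $N+\sqrt{N\tk/\Delta}$, as in~\cite{WWGS}.

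\paragraph{Closest work} Comparing an inexact run with an exact one is the strategy of~\cite{GH,WWGS}, and the arithmetic of the shift updates in Appendix~\ref{app:si} is theirs. They normalize both runs and bound the normalizing factor from below by a smallest singular value. Their error bound is then multiplied by twice a condition number at every step. Lemma~\ref{lem:ray} replaces this factor by $1$, and avoids the need for a new bound on the alignment at the start of each round. The exponential bound is also used in~\cite{AL}, and for the shift search in~\cite{Coord}, where the final loop is analyzed with a potential function.

We do not claim a new best running time. Linear dependence on $\Gamma$ was obtained by Ge et al.~\cite{Ge} for a closely related algorithm. By tightening the tolerance along the run and scaling the warm starts, they and Gao et al.~\cite{Gao} also reduce $\log^2\frac1\eta$ to $\log\frac1\eta$. We keep the fixed tolerance of~\cite{WWGS} and do not reprove that refinement.

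\appendix

\section{Proof of Theorem~\ref{thm:als}}
\label{app:als}

\begin{proof}
The first subproblem at step $t$ is a quadratic with Hessian $\Sxx$ and minimizer $\Sxx^{-1}\Sxy\vv_{t-1}$, and the second is its mirror image. Solving them up to error $\epsilon$ means that
\begin{equation}\label{e:als-error}
\norm{\Sxx^{1/2}\tilde\uu_t-\T\bpsi_{t-1}}\le\sqrt{2\epsilon},\qquad
\norm{\Syy^{1/2}\tilde\vv_t-\T^\top\bphi_{t-1}}\le\sqrt{2\epsilon}.
\end{equation}
Hence Lemma~\ref{lem:ray} applies to each of the sequences $\bphi_0,\bpsi_1,\bphi_2,\dots$ and $\bpsi_0,\bphi_1,\bpsi_2,\dots$, with matrices alternating between $\T^\top/\rho_1$ and $\T/\rho_1$, and with $\delta=\sqrt{2\epsilon}/\rho_1\le\sqrt{\mu\eta}/(4T)$.

These matrices send $\va$ to $\vb$ and $\vb$ to $\va$. They map $\va^\perp$ and $\vb^\perp$ into each other, with norm at most $q=\rho_2/\rho_1$. For the first sequence, let $\ve_t=\va$ for even $t$ and $\ve_t=\vb$ for odd $t$. Then $\p_t-\alpha\ve_t$ is orthogonal to $\ve_t$ and has norm at most $q^t$. In particular $\norm{\p_t}\ge\sqrt\mu>T\delta$, so no iterate vanishes. Since $q^2=1-1/\Gamma$, we have $q^T\le\exp(-T/(2\Gamma))\le\sqrt{\mu\eta/2}$, and~\eqref{e:master} gives
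\[
D(\sign(\alpha)\,\ve_T,\ \rr_T)\le\frac{q^T+T\delta}{\sqrt\mu}\le\left(\frac1{\sqrt2}+\frac14\right)\sqrt\eta<\sqrt\eta .
\]
The same holds for the second sequence, with $\beta$ in place of $\alpha$ and with $\va$ and $\vb$ exchanged. One sequence ends in $\bphi_T$ and the other in $\bpsi_T$. By~\eqref{e:convert}, we get an $\eta$-suboptimal pair by multiplying one of $\uu_T,\vv_T$ by $\sign(\alpha)$ and the other by $\sign(\beta)$. The theorem follows, because negating both vectors does not affect~\eqref{e:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:si}}
\label{app:si}

\begin{proof}
Let $\rr_t$ be the value of $\B^{1/2}\w/\sqrt2$ after $t$ steps, and let $\rr^*=(\va;\vb)/\sqrt2$. Negating $(\va,\vb)$ if necessary, we have $\rr_0^\top\rr^*=\sqrt{\tmu}$. Note that $\C\rr^*=\rho_1\rr^*$ and that all other eigenvalues of $\C$ are at most $\rho_2$. For a shift $\lambda>\rho_1$ put
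\[
g=\lambda-\rho_1,\qquad\A=g\,(\lambda\I-\C)^{-1}.
\]
Then $\A$ is symmetric, it fixes $\rr^*$, and its other eigenvalues lie in $(0,\frac g{g+\Delta}]$.

\paragraph{The errors} Let $\z=\mathrm{Solve}(\lambda,\w)$, $\rr=\B^{1/2}\w/\sqrt2$ and $\tilde\rr=\B^{1/2}\z/\sqrt2$. Completing the square,
\[
\te\ge h(\z)-\min h=(\tilde\rr-\A\rr/g)^\top(\lambda\I-\C)(\tilde\rr-\A\rr/g)\ge g\,\norm{\tilde\rr-\A\rr/g}^2,
\]
that is,
\begin{equation}\label{e:solve}
g\,\tilde\rr=\A\rr+\bxi\qquad\text{with}\quad\norm{\bxi}\le\sqrt{g\te}.
\end{equation}
As long as every shift used has $0<g\le1$, Lemma~\ref{lem:ray} therefore applies with $\delta=\sqrt{\te}$, where $\A_t$ is the matrix of the shift that the algorithm actually uses in step $t$. For such steps, if $t\le K$,
\begin{equation}\label{e:track}
\norm{\p_t}\ge\p_t^\top\rr^*=\sqrt{\tmu},\qquad D(\p_t,\rr_t)\le t\delta\le\frac{\eta\sqrt{\tmu}}{32}.
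\end{equation}
In particular $\rr_t$ is nonzero, and so is a unit vector.

\paragraph{The shifts} We show by induction that round $s$ of the \textbf{repeat} loop, if reached, starts with
\begin{equation}\label{e:inv}
\tD/2\le g\le(3/4)^{s-1}.
\end{equation}
This holds for $s=1$, because $g=1+\tD-\rho_1$ and $\tD\le\rho_1\le1$. Suppose it holds up to round $s$. Then $s\le1+\log_{4/3}(2/\tD)\le S$, so~\eqref{e:track} applies to $\p=\p_{sm_1}$ and $\rr=\rr_{sm_1}$.

We have $\p=\A^{m_1}\p'$ with $\norm{\p'}\le1$. Let $p'_i$ be the coordinates of $\p'$ in an orthonormal eigenbasis of $\A$. Let $Z$ equal the $i$-th eigenvalue with probability $(p_i')^2$, and $0$ with the remaining probability. By Jensen's inequality and the choice of $m_1$,
\[
\norm{\A^{1/2}\p}^2=\bbE Z^{2m_1+1}\ge\left(\bbE Z^{2m_1}\right)^{1+\frac1{2m_1}}=\norm{\p}^{2+\frac1{m_1}}\ge\tmu^{\frac1{2m_1}}\norm{\p}^2\ge e^{-1/16}\norm{\p}^2 .
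\]
By~\eqref{e:track}, some $c\in[0,\norm{\p}]$ has $\norm{\p-c\,\rr}\le\norm{\p}/32$, and so
\[
\norm{\A^{1/2}\rr}\ge\frac{\norm{\A^{1/2}c\,\rr}}{\norm{\p}}\ge e^{-1/32}-\frac1{32}\ge\frac{15}{16}.
\]
Thus $\frac34\le\rr^\top\A\rr\le1$. Applying~\eqref{e:solve} to the last call of the round turns the definition of $\Delta_s$ into
\[
\frac g{2\Delta_s}=\rr^\top\A\rr+\rr^\top\bxi-2g\sqrt{\te/\tD}.
\]
Here $|\rr^\top\bxi|\le\sqrt{g\te}\le2g\sqrt{\te/\tD}\le\frac18$, by~\eqref{e:inv} and $\te\le\tD/256$. The right-hand side therefore lies in $[\frac12,1]$, which means $g/2\le\Delta_s\le g$. The next value $g'=g-\Delta_s/2$ then satisfies
\[
g/2\le g'\le3g/4\qquad\text{and}\qquad\Delta_s/2\le g'\le3\Delta_s/2 .
\]
If the loop continues, then $\Delta_s>\tD$, and~\eqref{e:inv} holds for round $s+1$. This completes the induction. The loop thus stops within $S$ rounds, and when it stops, $\tD/4\le g'\le\min(1,3\tD/2)$. This proves the bounds on the shifts and on the number of calls, and shows that $T\le K$.

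\paragraph{The last $m_2$ steps} At the final shift $\frac g{g+\Delta}\le\frac35\le e^{-2/5}$. The component of $\p_t$ orthogonal to $\rr^*$ shrinks by at least this factor at every step, so
\[
\norm{\p_T-\sqrt{\tmu}\,\rr^*}\le e^{-2m_2/5}\le\eta\sqrt{\tmu/128}.
\]
By~\eqref{e:master} and~\eqref{e:track}, $D(\rr^*,\rr_T)\le\eta/\sqrt{128}+\eta/32<\eta/8$. Hence $\norm{\rr_T}=1$ and, by~\eqref{e:sine}, $(\rr_T^\top\rr^*)^2\ge1-\eta^2/64$. These two statements are~\eqref{e:phase1}.
\end{proof}

\section{Proof of Theorem~\ref{thm:phase2}}
\label{app:phase2}

\begin{proof}
By~\eqref{e:phase1}, $\rr_T=(\bphi_T;\bpsi_T)/\sqrt2$ is a unit vector. Choose the sign of $(\va,\vb)$ so that $c=\rr_T^\top\rr^*$ is positive. Then
\[
D(\va,\bphi_T)^2+D(\vb,\bpsi_T)^2\le\norm{\va-c\,\bphi_T}^2+\norm{\vb-c\,\bpsi_T}^2=2(1-c^2)\le\frac{\eta^2}{32}.
\]
Both blocks are therefore nonzero. Normalizing them leaves their rays unchanged, so~\eqref{e:convert} applies with $\eta^2/32$ in place of $\eta$.
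\end{proof}

\section{The original tolerances}
\label{app:tol}

We check that the tolerances assumed in~\cite{WWGS} satisfy the hypotheses of Theorems~\ref{thm:als} and~\ref{thm:si}. This is needed only to recover the original statements.

\paragraph{ALS} Let $\rho_r$ be the smallest nonzero singular value of $\T$, and $x=2\rho_1/\rho_r\ge2$. Theorem~2 of~\cite{WWGS} assumes our bound on $T$, and $\epsilon\le\frac{\eta^2\rho_r^2}{128}\big(\frac{x-1}{x^T-1}\big)^2$. We have
\[
\frac{x^T-1}{x-1}\ge2^T-1\ge\frac T2\,e^{T/2}.
\]
The last inequality is checked directly for $T\le5$. From $T=5$ on, increasing $T$ by one at least doubles $2^T-1$ and multiplies $\frac T2e^{T/2}$ by at most $\frac65\sqrt e<2$. Since $\Gamma\ge1$ gives $e^{-T}\le\mu$, we conclude that $\epsilon\le\frac{\eta^2\rho_1^2e^{-T}}{32T^2}\le\frac{\rho_1^2\mu\eta}{32T^2}$.

\paragraph{SI} Theorem~4 of~\cite{WWGS} uses the same $m_1$ and $m_2$, and its hypotheses include $c_1\Delta\le\tD\le\Delta$ and $\te\le\eta^4\,4^{-10}(\tD/18)^{m_2-1}$. Since $m_2\ge7$, this gives $\te\le\tD/256$. Moreover $m_1\le7m_2$ and $S\le4/\tD$, so $K\le32m_2/\tD$. Using $m_2^2\le4^{m_2-1}$, we obtain
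\[
1024K^2\te\le\eta^4\,m_2^2\,18^{1-m_2}\,\tD^{m_2-3}\le\eta^4(2/9)^{m_2-1}\le\eta^4e^{-m_2}\le\tmu\eta^2 .
\]

\section{Other related work}

That local errors add up under nonexpansive maps is a classical principle of numerical analysis. It underlies the argument known as Lady Windermere's fan~\cite{HNW} and the usual bound for a perturbed product of matrices~\cite{Higham}. Lemma~\ref{lem:ray} is a form of it for the distance to a ray. The use of Jensen's inequality in Appendix~\ref{app:si} is the standard comparison of moments for exact power iterations.

Lu and Wang~\cite{LW} also analyze unnormalized inexact power iterates, for a fixed matrix and random errors that are uncorrelated across steps. Ene and Nguyen~\cite{EN} give a gap-free analysis for a fixed matrix and independent Gaussian errors, with a guarantee for a randomly chosen iterate. The algorithms considered here need a guarantee for the last iterate under arbitrary bounded errors. Xu and Li~\cite{XL} develop variants of ALS with coupled updates and momentum.

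\end{document}
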